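\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Inapproximability of Modularity Clustering:\\
A Short Proof via Two Extra Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximizing modularity is a standard way to look for community structure
(CS) in a network. Dinh, Li, and Thai proved that the maximum cannot be
approximated within any positive multiplicative factor unless
\textbf{P}~=~\textbf{NP}. They gave one reduction for weighted graphs and
a second, longer one for unweighted graphs with multiple edges. We obtain
both theorems from a single short reduction. It adds two vertices to an
instance of CLIQUE, after which the modularity of a set of original
vertices is proportional to its number of edges minus Tur\'an's bound.
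The proof is self-contained apart from the \textbf{NP}-hardness of CLIQUE.
\end{abstract}

\section{Introduction}
Social, biological, and technological networks often split into groups
with many links inside and few links between them. Such a division is
called a \emph{community structure} (CS). The \emph{modularity} of Newman
and Girvan \cite{NG} scores a CS by comparing the number of edges inside
its groups with the number that the degrees alone would predict.
\emph{Modularity clustering} is the problem of finding a CS whose score
is the maximum, $Q_{OPT}$.

This problem is \textbf{NP}-hard \cite{Brandes}, so one may ask for a
\emph{$\rho$-approximation algorithm}: a polynomial-time algorithm that
always returns a CS of modularity at least $\rho Q_{OPT}$. Dinh, Li, and
Thai \cite{DLT} ruled this out for every $\rho>0$, unless
\textbf{P}~=~\textbf{NP}, by showing that it is \textbf{NP}-hard to
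decide whether $Q_{OPT}>0$. This paper gives a simpler proof of their
result, with the following features.
\begin{itemize}
\item \emph{One reduction covers both models}, weighted graphs and
unweighted graphs with multiple edges. It keeps the input graph as it is
and adds two vertices.
\item \emph{One exact identity}, Eq.~(\ref{eq:key}), gives both
directions of the reduction. There are no error terms to bound and no
cases according to the sizes of the communities.
\end{itemize}

\textbf{Related work.}
The only earlier proofs we know are those of \cite{DLT}. For weighted
graphs, they reduce from PARTITION and use self-loops whose weight is
small enough to be outweighed by any imbalance. As the weights can be
exponentially large, unweighted graphs need a separate reduction, from
\textsf{Max-Cut}. That reduction doubles the vertices, joins most pairs
by about $n^4$ parallel edges, and treats unbalanced cuts and two kinds
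of balanced cuts in turn. Both proofs also invoke the result of \cite{DT}
that two communities suffice to reach $Q_{OPT}/2$. The hardness theorem
is a reason why recent algorithms aim at additive guarantees \cite{GM}.

Our ingredients have precedents. DasGupta and Desai \cite{DD} observed
that a set and its complement have equal modularity. They also used a
clique and its complement as the good clustering in their proof of
\textbf{APX}-hardness. McDiarmid and Skerman \cite{MS} record that
$Q_{OPT}=0$ exactly when no single set has positive modularity. The link
between edge density and cliques is due to Tur\'an \cite{Turan}; see also
Motzkin and Straus \cite{Motzkin}. Sukeda, Miyauchi, and Takeda
\cite{SMT} used Tur\'an's theorem to reduce CLIQUE to an auxiliary
problem for a different objective, modularity density. Adding a vertex to
turn a problem about subsets into one about cuts is a standard device
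\cite{DeSimone}. The effect of distant edges on the score of a community
is familiar from the resolution limit \cite{FB}. What we add is the
construction that places modularity zero exactly at Tur\'an's bound.

\textbf{Organization.}
Section~\ref{sec:prem} fixes notation and proves two standard facts.
Section~\ref{sec:approx} gives the reduction, first for weighted and then
for unweighted graphs. Section~\ref{sec:con} concludes.

\section{Preliminaries}
\label{sec:prem}
Let $G=(V,E)$ be an undirected graph with nonnegative edge weights of
total $M>0$. In an unweighted graph, each edge has weight $1$ and
parallel edges are counted separately. For $S\subseteq V$, write
$\bar S=V\setminus S$. Let $e(S)$ be the weight of the edges inside $S$,
let $\delta(S)$ be the weight of the edges between $S$ and $\bar S$, and
let $\vol(S)$ be the sum of the weighted degrees of the vertices in $S$.

A CS is a partition $\mathcal C$ of $V$ into any number of sets. Its
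\emph{modularity} is
\begin{equation}
\label{eq:def}
Q(\mathcal C)=\sum_{S\in\mathcal C}q(S),\qquad
q(S)=\frac{e(S)}{M}-\frac{\vol(S)^2}{4M^2}.
\end{equation}
Since $Q(\{V\})=0$, we always have $Q_{OPT}\ge 0$.

From $2e(S)=\vol(S)-\delta(S)$ and $\vol(S)+\vol(\bar S)=2M$ we get
\begin{equation}
\label{eq:sym}
q(S)=\frac{\vol(S)\vol(\bar S)}{4M^2}-\frac{\delta(S)}{2M}=q(\bar S).
\end{equation}

We also use Tur\'an's bound, and include the classical induction for
completeness.

\begin{lemma}[Tur\'an \cite{Turan}]
\label{lem:turan}
Let $r\ge1$. A simple graph with $s$ vertices and no clique of more than
$r$ vertices has at most $(1-\frac1r)\frac{s^2}{2}$ edges.
\end{lemma}
\begin{IEEEproof}
The case $s=0$ is trivial. Otherwise take a largest clique $K$, of size
$t\le r$. Every other vertex has at most $t-1$ neighbors in $K$, so the
number of edges meeting $K$ is at most
\[
\binom t2+(s-t)(t-1)=\Big(1-\frac1t\Big)\frac{s^2-(s-t)^2}{2}.
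\]
By induction, at most $(1-\frac1r)\frac{(s-t)^2}{2}$ edges avoid $K$. Add
the two bounds and use $t\le r$.
\end{IEEEproof}

\section{Hardness of Multiplicative Approximation}
\label{sec:approx}
When the vertices of $S$ share a common degree, the term subtracted in
$q(S)$ is a multiple of $|S|^2$, as is the bound in
Lemma~\ref{lem:turan}. We add one vertex to make the degrees equal, and a
second to adjust $M$ so that the coefficients match.

\subsection{Weighted Graphs}

\begin{theorem}[Dinh, Li, and Thai \cite{DLT}]
\label{theo:main}
Deciding whether a weighted graph has $Q_{OPT}>0$ is \textbf{NP}-hard.
Hence, unless \textbf{P}~=~\textbf{NP}, modularity clustering has no
$\rho$-approximation algorithm for any $\rho>0$.
\end{theorem}
\begin{IEEEproof}
A $\rho$-approximation algorithm returns a CS of positive modularity
exactly when $Q_{OPT}>0$, and the modularity of its output can be
computed in polynomial time. So it suffices to prove the first claim. We
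reduce from the following \textbf{NP}-hard problem \cite{Karp}.

\smallskip
CLIQUE: Given a simple graph $H$ on a set $U$ of $n$ vertices and an
integer $2\le r<n$, does $H$ have a clique of $r+1$ vertices?
\smallskip

\emph{Reduction}: Put $D=2n(r-1)$ and $M=nrD$. Form $G$ from $H$, whose
edges keep weight $1$, in two steps.
\begin{itemize}
\item Add a vertex $z$ and join it to each $u\in U$ by an edge of weight
$D-\deg_H(u)>0$. Every vertex of $U$ now has degree $D$. Every edge meets
$U$, so the total weight is at most $nD<M$.
\item Add a vertex $w$ and join it to $z$ only, by an edge that brings
the total weight up to $M$.
\end{itemize}
Every $S\subseteq U$ has $\vol(S)=D|S|$, and
$\frac{D^2}{4M}=\frac{r-1}{2r}$. Thus (\ref{eq:def}) becomes
\begin{equation}
\label{eq:key}
M\,q(S)=e(S)-\Big(1-\frac1r\Big)\frac{|S|^2}{2}
\qquad(S\subseteq U),
\end{equation}
where $e(S)$ is the number of edges of $H$ inside $S$.

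\smallskip
($\bm\rightarrow$) Suppose $H$ has a clique $K$ of $r+1$ vertices. Then
$e(K)=(1-\frac1{r+1})\frac{|K|^2}{2}$, so $q(K)>0$ by (\ref{eq:key}). By
(\ref{eq:sym}),
\[
Q_{OPT}\ge q(K)+q(\bar K)=2q(K)>0.
\]

($\bm\leftarrow$) Suppose $H$ has no such clique. We show that
$q(S)\le0$ for every set $S$ of vertices of $G$. By (\ref{eq:sym}) we may
assume $z\notin S$. Since $z$ is the only neighbor of $w$, removing $w$
from $S$ leaves $e(S)$ unchanged and does not increase $\vol(S)$. So we
may also assume $w\notin S$. Then $S\subseteq U$, and $q(S)\le0$ by
(\ref{eq:key}) and Lemma~\ref{lem:turan}. Summing over the communities of
any CS gives $Q_{OPT}=0$.
\end{IEEEproof}

\subsection{Unweighted Graphs}
The weights above are small integers, so the same reduction applies.

\begin{theorem}[Dinh, Li, and Thai \cite{DLT}]
\label{theo:unweighted}
Theorem~\ref{theo:main} also holds for unweighted loopless graphs in
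which multiple edges are allowed.
\end{theorem}
\begin{IEEEproof}
The graph $G$ has no loops, and its weights are positive integers with
sum $M\le 2n^4$. Replace each edge of weight $k$ by $k$ parallel edges.
This takes polynomial time and changes no value $q(S)$.
\end{IEEEproof}

\section{Conclusion}
\label{sec:con}
After two vertices are added to a graph, a CS of positive modularity
exists exactly when some set of original vertices exceeds Tur\'an's
bound, that is, when the graph has a large clique. This gives both
inapproximability theorems of \cite{DLT}. As there, only the sign of
$Q_{OPT}$ matters, so $\rho$ may be any positive function of the input.
Also as there, the unweighted instances have multiple edges, although
here all of them meet the single vertex $z$. Neither proof determines
whether deciding $Q_{OPT}>0$ remains \textbf{NP}-hard for simple
unweighted graphs.

\end{document}
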